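# The Price of Keeping Immutable Variables Fixed in Worst-Case Subsamples

Claude

*Autonomous unpublished manuscript*

## Abstract

A stability analysis reports a worst-case risk together with a subsample that exhibits it. The subsample is meant to preserve the distribution of designated immutable variables, but existing guarantees concern only the risk. We study how well a data-driven subsample can meet both goals. Its *drift* is a Kullback–Leibler divergence from selection that is independent of the immutable variables, and its *regret* is the part of the worst-case risk that it misses. We determine the minimax trade-off for $N$ observations in two models, treating the conditional expected loss as observed.

In a Gaussian linear model with $D$ independent immutable variables, $k$ of them relevant, a drift budget $\kappa$ gives regret $\min\{1,(k+De^{-\kappa/(\rho^2k)})/N\}$ up to a factor $N^{o(1)}$. Here $\rho$ is explicit, $D$ is a power of $N$, and $k$ is polynomially smaller than both. If $D$ is polynomially larger than $N$, the recoverable fraction of the excess risk is asymptotically $\min\{1,\sqrt{\kappa/(\rho^2k\log(D/N))}\}$. A sampler with bounded drift is then, in the worst case, asymptotically no better than coin flipping, even if only one variable is relevant.

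For conditional densities that are bounded below and $s$-Hölder in $d$ immutable variables, the regret is $\min\{1,(N/\kappa)^{d/(2s)}/N+N^{-2s/(2s+d)}\}$ up to constants, for every $s$ and $\kappa$.

## 1 Introduction

A reviewer who learns that a model can fail under dataset shift will want to see where it fails. Suppose that a diagnostic model loses accuracy when hospitals change their testing practices. The reviewer would like a set of records that displays the harmful practice and otherwise looks like a random sample of patients. If the selected patients are also older or sicker, the loss of accuracy can no longer be attributed to practice alone.

Subbaswamy, Adams and Saria (2021) formalize this request. They separate *mutable* variables $W$ from *immutable* variables $Z$, and maximize the expected loss over subpopulations in which $Z$ keeps its distribution. Their algorithm returns an estimate of the worst-case risk and a subsample. Their theorem concerns $\sqrt N$-consistency of the estimate when nuisance functions are learned at slower rates. Their experiments also use the subsample, to describe unsafe conditions and to evaluate a baseline.

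We ask how far a guarantee can be extended to the subsample. An error in the estimated selection threshold affects the risk estimate only to second order, but it changes the distribution of the selected $Z$ to first order. Selecting at random removes this change and finds no shift at all. We identify the best possible compromise between these two procedures.

**Contributions:** First, in a sparse Gaussian linear model, we find the exponent of the minimax regret as a function of the drift budget, and its exact limit when the dimension is polynomially larger than $N$ (Theorem 1). Sparsity improves the exponent only if a drift of order $k\log N$ is tolerated. Second, for Hölder-smooth conditional densities bounded away from zero, we find the entire trade-off up to constants (Theorem 2). The lower bounds cover all randomized samplers. The matching samplers assume that the conditional expected loss and the parameters of the model class are known.

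## 2 Methods

### 2.1 Defining the Worst-Case Subsample

Fix $\alpha\in(0,1)$ and let $\beta=1-\alpha$ be the subsample proportion. Let $\ell$ be the loss of the model under evaluation, and call $T=\mathbb E[\ell\mid W,Z]$ the *score*. The worst-case risk of Subbaswamy et al. (2021) is

$$
R_\alpha=\sup\left\{\beta^{-1}\mathbb E[h(W,Z)\,T]\;:\;0\le h\le1,\ \ \mathbb E[h\mid Z]=\beta\right\}. \tag{1}
$$

Suppose that $T$ has a continuous distribution given $Z$, with conditional $\alpha$-quantile $\eta_0(Z)$. The supremum is attained by $h=\mathbf 1\{T>\eta_0(Z)\}$. On $N$ i.i.d. observations, an oracle would therefore select

$$S_i^*=\mathbf 1\{T_i>\eta_0(Z_i)\}.$$

The $S_i^*$ are independent $\mathrm{Ber}(\beta)$ variables, and they are independent of $Z_{1:N}$.

A *sampler* is a randomized map from $(T_i,Z_i)_{i\le N}$ to $S\in\{0,1\}^N$. Our lower bounds can be realized with $\ell=W=T$, in which case the sampler sees all of the data.

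### 2.2 Quantifying Drift and Regret

We compare a sampler with the oracle through

$$
\mathrm{Dr}=\mathbb E\,\mathrm{KL}\big(\mathcal L(S\mid Z_{1:N})\,\big\|\,\mathrm{Ber}(\beta)^{\otimes N}\big),
\qquad
\mathrm{Reg}=\frac1{\beta N}\sum_{i=1}^N\mathbb E\big[|S_i-S_i^*|\,|T_i-\eta_0(Z_i)|\big].
$$

For a fixed rule applied separately to each point, the drift vanishes exactly when the constraint in (1) holds. In general, Pinsker's inequality shows that any balance test based on $(S,Z_{1:N})$ rejects with probability within $\sqrt{\mathrm{Dr}/2}$ of its rejection probability for the oracle.

The regret is the shortfall in loss once the effect of changing $Z$ has been removed:

$$
\frac1{\beta N}\mathbb E\sum_iS_iT_i=R_\alpha-\mathrm{Reg}+\frac1{\beta N}\mathbb E\sum_i(S_i-\beta)\eta_0(Z_i). \tag{2}
$$

Independent $\mathrm{Ber}(\beta)$ coins have zero drift. Their regret is the whole excess risk $R_\alpha-\mathbb ET$.

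For a class $\mathcal P$ of distributions and a budget $\kappa\ge0$, define

$$
\mathfrak R_N(\kappa)=\inf\Big\{\sup_{\mathcal P}\mathrm{Reg}\;:\;\text{samplers with }\sup_{\mathcal P}\mathrm{Dr}\le\kappa\Big\}.
$$

### 2.3 Sampling Under a Drift Budget

Suppose first that $T=\theta^\top Z+\varepsilon$ with standard normal noise, and let $q$ be the standard normal $\alpha$-quantile. Write $Z^{(j)}$ for column $j$ of the design matrix, restricted to the observations under discussion.

We can remove the influence of a set of columns exactly, by replacing the projection of the scores onto those columns with fresh noise. Each column removed costs about $1/N$ in regret. Algorithm 1 pays this cost only after earlier observations have given evidence that the column matters. A large coefficient causes drift quickly but is detected early, and a small one causes drift slowly. The resulting bound on the drift does not depend on the size of the coefficient.

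> **Algorithm 1: Screening Sampler**
>
> **Input:** sparsity $k$, a parameter $b'>0$, and $p\in(0,1]$. Set $\tau=\sqrt{2b'\log N}$, $\gamma=(\log N)^{-1/2}$ and $n_1=\lceil k\log^3N\rceil$.
>
> 1. Fit the lasso on $n_1$ pilot points, and keep its $k$ largest coefficients in absolute value to obtain $\hat\theta$. Number the other points $1,\dots,N-n_1$ and put $Y_i=T_i-\hat\theta^\top Z_i$.
> 2. Decide the pilot points and points $1,\dots,n_1$ by independent $\mathrm{Ber}(\beta)$ coins.
> 3. Let $n_{m+1}=\min\{\lceil(1+\gamma)n_m\rceil,N-n_1\}$. For each batch $n_m<i\le n_{m+1}$:
>    - From points $1,\dots,n_m$, compute $J_m=\operatorname{supp}\hat\theta\cup\{j:|\langle Z^{(j)},Y\rangle|>\tau\|Y\|\}$.
>    - Within the batch, let $\Pi$ be the orthogonal projection onto the span of the columns in $J_m$.
>    - Draw $G\sim\mathcal N(0,I)$, put $\xi=(I-\Pi)Y+\Pi G$, and set $S_i=\mathbf 1\{\xi_i>q\}$.
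> 4. Independently for each point, keep its decision with probability $p$ and otherwise replace it with a new coin.

Without a location model there are no residuals to resample. Algorithm 2, given in Appendix B, works instead with the binary digits of the scores. For each digit it conditions on a noisy statistic that is nearly sufficient for the dependence on $Z$. It then assembles the digits into ranks that are nearly independent of $Z_{1:N}$.

## 3 Results

We treat high-dimensional and continuous immutable variables in turn. Proofs are in the Appendix.

### 3.1 High-Dimensional Immutable Variables

**Assumption 1.** The class $\mathcal P$ consists of the models $T=\theta^\top Z+\varepsilon$, where $Z\sim\mathcal N(0,I_D)$ and $\varepsilon\sim\mathcal N(0,1)$ are independent and $\theta$ has at most $k$ nonzero entries. As $N\to\infty$, $D=N^{a+o(1)}$ and $1\le k=N^{a_0+o(1)}$, with $0\le a_0<\min(a,1)$.

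With $\varphi$ the standard normal density, put

$$\Gamma=\frac{\varphi(q)}{\beta},\qquad \rho=\frac{\varphi(q)}{\sqrt{\alpha\beta}}.$$

For every $\theta$ we have $\mathbb ET=0$ and $R_\alpha=\Gamma$. The worst-case risk is thus known in advance, and the only difficulty is to produce the subsample.

**Theorem 1.** *Under Assumption 1, let $\kappa=(b+o(1))\,\rho^2k\log N$ with $b\ge0$.*

*(a) The minimax regret satisfies*

$$\mathfrak R_N(\kappa)=N^{-1+\min\{1,\ \max(a-b,\ a_0)\}+o(1)}.$$

*(b) If $a>1$, then*

$$\lim_{N\to\infty}\mathfrak R_N(\kappa)=\Gamma\left(1-\sqrt{\frac{b}{a-1}}\right)_+.$$

**Remark 1 (Two critical budgets).** When $a>1$, the budget needed for vanishing regret is $\rho^2k\log(D/N)$ to first order. The budget needed for the unconstrained rate $N^{o(1)}k/N$ is $\rho^2k\log(D/k)$. These limits apply in particular to the sampler of Subbaswamy et al. (2021), whichever learner estimates its threshold.

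For example, take $\alpha=1/2$, $D=N^2$ and one relevant variable, so that $\rho^2=2/\pi$.

| Drift budget | Minimax regret |
|---|---|
| $o(\log N)$ | $\Gamma+o(1)$, as for coins |
| $\frac1{2\pi}\log N$ | $\Gamma/2+o(1)$ |
| $\frac3\pi\log N$ | $N^{-1/2+o(1)}$ |
| $\frac4\pi\log N$ | $N^{-1+o(1)}$ |

**Remark 2 (Why sparsity is not enough).** A coefficient of size $t/\sqrt N$ is hidden among roughly $De^{-t^2/2}$ irrelevant columns that look equally relevant. An estimator can ignore all of them at little cost. An accurate sampler that ignores them leaves an imbalance of about $\rho t$ standard errors in the true variable, and hence drift $\rho^2t^2/2$. To correct the true column, it must correct the others too.

### 3.2 Continuous Immutable Variables

For $s>0$, let $r=\lceil s\rceil-1$. The norm $\|\cdot\|_{C^s}$ is the maximum of the supremum norms of the derivatives of orders $0,\dots,r$ and the $(s-r)$-Hölder seminorms of those of order $r$.

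**Assumption 2.** Fix $s>0$, $d\ge1$ and $L>1$. The class $\mathcal P$ consists of all distributions with $Z\in[0,1]^d$ and $T\in[0,1]$ whose conditional density satisfies $f(t\mid z)\ge1/L$ and $\|f(t\mid\cdot)\|_{C^s}\le L$ for every $t$.

The distribution of $Z$ is arbitrary, and no smoothness in $t$ is required.

**Theorem 2.** *Under Assumption 2, for all $N\ge2$ and $\kappa>0$,*

$$
\mathfrak R_N(\kappa)\asymp\min\left\{1,\ \frac1N\Big(\frac N\kappa\Big)^{d/(2s)}+N^{-2s/(2s+d)}\right\},
$$

*with constants depending only on $(\alpha,s,d,L)$.*

**Remark 3 (Comparison with $\sqrt N$ accuracy).** Attaining the unconstrained rate requires drift of order at least $N^{d/(2s+d)}$, which diverges at every smoothness. Without a budget, regret $O(N^{-1/2})$ is attainable exactly when $s\ge d/2$. With a fixed budget, the condition becomes $s\ge d$. The last term of (2) is then $O(N^{-1/2})$, by (3) below and Hoeffding's lemma. So for $s<d$, the subsample's expected loss must in the worst case fall short of $R_\alpha$ by more than the width of a $\sqrt N$ confidence interval.

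**Remark 4 (What the lower bounds detect).** Both lower bounds exhibit an actual imbalance between selected and unselected points. They remain valid if drift is replaced by the smaller quantity $I(S;Z_{1:N})$, provided in Theorem 1 that the selected fraction tends to $\beta$ in probability, uniformly over $\mathcal P$. In particular, they do not arise from the random size of the oracle's subsample.

## 4 Related Work

**Evaluating worst-case performance:** Duchi, Hashimoto and Namkoong (2020) study worst-case subpopulations under marginal shifts. Jeong and Namkoong (2020) and Li et al. (2024) develop debiased estimators for such targets. Subbaswamy et al. (2021) introduce the immutable variables studied here. These guarantees concern risk values, and we know of no earlier trade-off for the constraint on the subsample. Li et al. question the debiasing argument of Subbaswamy et al., and our proofs do not use it.

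**Enforcing conditional constraints:** Distribution-free conditional coverage and conditional independence testing admit essentially only trivial solutions for continuous $Z$ (Vovk, 2012; Lei and Wasserman, 2014; Shah and Peters, 2020). Under smoothness, Kim et al. (2022) give tight conditions for the validity of permutations within bins. Their analysis concerns one family of procedures, whereas we optimize over all samplers. Chzhen and Schreuder (2022) study the cost of approximate independence from a discrete attribute in regression.

**Trading bias for variance:** The closest lower bounds are those of Low (1995) and Derumigny and Schmidt-Hieber (2023). Theorem 2 has the exponent of their nonparametric trade-off, with $\kappa/N$ in the role of squared bias. Our upper bound must also control the joint distribution of all $N$ decisions. In a sparse sequence model, Derumigny and Schmidt-Hieber show that reducing bias to a small constant times the minimax rate can force a polynomial increase in variance. Theorem 1 establishes a related effect for selection, with matching exponents and an exact limiting regret.

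**Sources of the techniques:** The mixture decomposition in Lemma 1 resembles the clone argument of Feldman, McMillan and Talwar (2021). Correlating an output with a random parameter is familiar from fingerprinting (Bun, Ullman and Vadhan, 2014). Algorithm 2 combines the transform of Rosenblatt (1952), the sequential coupling idea of Marton (1996), and the dyadic factorization used in Pólya trees. Conditioning on a noisy, approximately sufficient statistic is an idea of Barber and Janson (2022). El Alaoui and Montanari (2022) use Gaussian channels to decompose measures at a controlled cost in information.

## 5 Conclusion

Exhibiting a worst-case shift can be much harder than estimating its risk. In the two models studied here, we determined how much regret a subsample must incur to keep its immutable variables balanced. Drift is a demanding criterion, since it concerns the whole subsample and can diverge while each selected point is nearly correctly distributed. The upper bounds assume an observed score, and we make no claim about the running time of Algorithm 2. The trade-offs for estimated scores and for discrete mutable variables are not settled here.

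## Appendix A: Proof of Theorem 1

Throughout the Appendix, $c$ and $C$ are positive constants that may change between occurrences, and $\mathrm{kl}$ is the divergence between Bernoulli laws. We use $I(S;Z_{1:N})\le\mathrm{Dr}$ and the Donsker–Varadhan inequality

$$\mathbb E_PX\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^X. \tag{3}$$

Under Assumption 1, $T_i-\eta_0(Z_i)=\varepsilon_i-q$.

### A.1 Upper Bounds

We show that Algorithm 1 satisfies, uniformly in $\theta$,

$$
\mathrm{Dr}\le(1+o(1))\,p^2b'\rho^2k\log N,
\qquad
\mathrm{Reg}\le(1-p)\Gamma+N^{o(1)}\frac{k+DN^{-b'}}N. \tag{4}
$$

**The pilot.** We use the standard lasso bound for Gaussian designs (Wainwright, 2019, Theorems 7.13 and 7.16). With $n\ge Ck\log D$ observations and penalty a sufficiently large constant times $\sqrt{\log(DN)/n}$, the squared Euclidean error is at most $Ck\log(DN)/n$, except with probability $Ce^{-cn}+N^{-3}$.

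Keeping the $k$ largest coefficients at most doubles the Euclidean error. Thus, for large $N$, the vector $\vartheta=\theta-\hat\theta$ satisfies $\|\vartheta\|\le\gamma$ except with probability $N^{-2}$. The divergence of any law from $\mathrm{Ber}(\beta)^{\otimes N}$ is $O(N)$, and the regret given the pilot is $O(1)$. The exceptional event is therefore negligible in (4). Condition on a pilot with $\|\vartheta\|\le\gamma$.

**Time until detection.** Put $\sigma^2=1+\|\vartheta\|^2$. Given $Y_1,\dots,Y_{n_m}$, the statistic $\langle Z^{(j)},Y\rangle/\|Y\|$ is normal, with mean $\vartheta_j\|Y\|/\sigma^2$ and variance at most one. It is standard normal when $\vartheta_j=0$, so

$$\mathbb E|J_m|\le2k+2DN^{-b'}. \tag{5}$$

By a chi-square tail bound, $\|Y\|^2\ge(1-\gamma)n_m\sigma^2$ except with probability $N^{-2}$. On this event the mean has absolute value at least $(1-\gamma)|\vartheta_j|\sqrt{n_m}$. Hence

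$$
\mathbb P(j\notin J_m)\le H(\vartheta_j^2n_m)+N^{-2},
\qquad H(x)=\exp\left\{-\tfrac12\big((1-\gamma)\sqrt x-\tau\big)_+^2\right\}.
$$

The function $H$ is nonincreasing and $n_{m+1}\le(1+2\gamma)n_m$. Therefore

$$
\sum_m(n_{m+1}-n_m)\,\vartheta_j^2H(\vartheta_j^2n_m)
\le\int_0^\infty H\Big(\frac x{1+2\gamma}\Big)dx
=\frac{1+2\gamma}{(1-\gamma)^2}\big(\tau^2+\sqrt{2\pi}\,\tau+2\big).
$$

At most $k$ nonzero coordinates of $\vartheta$ lie outside $\operatorname{supp}\hat\theta$. Summing over them gives

$$\sum_m(n_{m+1}-n_m)\,\mathbb E\|\vartheta_{J_m^c}\|^2\le(1+o(1))\,k\tau^2. \tag{6}$$

**Drift.** Condition on the whole design and on everything generated before batch $m$. Then

$$\xi\sim\mathcal N(\nu,I),\qquad \nu=(I-\Pi)\sum_{j\notin J_m}\vartheta_jZ^{(j)}.$$

The decisions in the batch are conditionally independent. With $\Phi$ the normal distribution function, decision $i$ has divergence

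$$
\mathrm{kl}\big(\beta+p\{\Phi(\nu_i-q)-\beta\}\,\big\|\,\beta\big)\le\tfrac12p^2\rho^2\nu_i^2+C|\nu_i|^3
$$

from a coin. This follows from Taylor expansion near zero and boundedness elsewhere.

Given only the earlier observations and the batch columns in $J_m$, each $\nu_i$ is centered normal with variance at most $\|\vartheta_{J_m^c}\|^2\le\gamma^2$. The divergence of decision $i$ thus has expectation at most $(\frac12p^2\rho^2+C\gamma)\,\mathbb E\|\vartheta_{J_m^c}\|^2$. By the chain rule and convexity of KL, the sum of these expectations bounds the drift. Now (6) gives the first part of (4).

**Regret.** Regret is affine in $p$, so take $p=1$. Condition again on the design and the past. Write

$$\xi_i-\varepsilon_i=-\Pi_{ii}\varepsilon_i+e_i,$$

where $e_i$ is independent of $\varepsilon_i$ and $\mathbb Ee_i^2\le\nu_i^2+2\Pi_{ii}$.

A wrong decision requires $|\varepsilon_i-q|\le|\xi_i-\varepsilon_i|$. If $\Pi_{ii}\le1/2$, this implies $|\varepsilon_i-q|\le2(\Pi_{ii}|q|+|e_i|)$. Since $\varepsilon_i$ has a bounded density,

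$$\mathbb E\big[|S_i-S_i^*|\,|\varepsilon_i-q|\big]\le C(\Pi_{ii}+\nu_i^2).$$

The same bound is immediate when $\Pi_{ii}>1/2$. A batch therefore contributes at most $C\,\mathbb E(|J_m|+\|\nu\|^2)$ to $N\,\mathrm{Reg}$. There are $O(\log^{3/2}N)$ batches, and the initial coins contribute $O(n_1)$. Equations (5) and (6) complete the proof of (4).

**Choice of parameters.** For part (a) with $b>0$, take $p=1$ and let $b'\uparrow b$, using coins if they give a smaller bound. For $b=0$, use a single batch with $Y=T$ and project out all $D$ columns. Then $\nu=0$, the drift is zero, and the regret is at most $C\min(1,D/N)$.

For part (b) with $b>0$, take $b'>a-1$ and $p<\min(1,\sqrt{b/b'})$. The budget is met for large $N$, and the regret is at most $(1-p)\Gamma+o(1)$. Let $b'$ and $p$ approach their bounds. For $b=0$, use coins.

### A.2 Hiding a Relevant Variable Among Decoys

Fix $b'\in(0,a)$, and put $t=\sqrt{2b'\log N}$ and $\delta=t/\sqrt N$. Let $A$ be a uniformly random set of $k$ coordinates, let $\theta=\delta\mathbf 1_A$, and let $j^*$ be a uniformly random element of $A$. Probabilities now include these choices. We write $S-\beta$ for the vector with entries $S_i-\beta$.

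**Lemma 1.** *Let $0<a_1<a-b'$. If $\|S-S^*\|_1\le N^{(1+a_1)/2}$ with probability tending to one, then*

$$\langle S-\beta,\ Z^{(j^*)}-\delta\varepsilon\rangle=o_P(t\sqrt N).$$

*Proof.* **Step 1: reduction to one coordinate.** Define

$$Y=\varepsilon+\delta Z^{(j^*)},\qquad S_i^0=\mathbf 1\{Y_i>q\},\qquad G_j=Z^{(j)}-\delta Y.$$

We have $\mathbb E\|S^0-S^*\|_1\le N\delta$. Thus $\|S-S^0\|_1\le n$ with probability tending to one, where $n=\min\{N,\lfloor2N^{(1+a_1)/2}\rfloor\}$.

The vectors $G_{j^*}$ and $Z^{(j^*)}-\delta\varepsilon$ differ by $\delta^2Z^{(j^*)}$, whose inner product with $S-\beta$ is $O_P(t^2)$. It suffices to prove, for each fixed $x>0$, that

$$\mathbb P\big(\|S-S^0\|_1\le n,\ \ |\langle S-\beta,G_{j^*}\rangle|>xt\sqrt N\big)\to0. \tag{7}$$

Condition on $A\setminus\{j^*\}$ and on its columns. All bounds below are uniform in these quantities. The index $j^*$ is uniform on the remaining $D-k+1=N^{a+o(1)}$ coordinates, and $S$ is a randomized function of $Y$ and the remaining columns. To prove (7), we may change the joint law of these inputs and $j^*$ by $o(1)$ in total variation.

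**Step 2: reversing the regression.** Replace the law of $(Y,Z^{(j^*)})$ by the law under which $Y$ and $G_{j^*}$ are independent standard normal vectors. In each row, the log density ratio of the old law to the new one is $\delta^2(y^2-z^2)/2$. The total divergence is therefore $N\delta^4/2\to0$.

Next, condition $G_{j^*}$ on $\langle G_{j^*},Y\rangle\le\sqrt t\,\|Y\|$. Given $Y$, this event has probability $\Phi(\sqrt t)$, which exceeds $1/2$ and tends to one. Finally, fix $Y$ with $\delta\|Y\|\le t+1$, which also holds with probability tending to one.

**Step 3: decoys.** Let $Q_1$ be the resulting law of $Z^{(j^*)}$, and let $Q_0=\mathcal N(0,I_N)$. On the support of $Q_1$,

$$
\frac{dQ_1}{dQ_0}(z)\le2\exp\left\{\tfrac12\delta^2\|Y\|^2+\delta\langle z-\delta Y,Y\rangle\right\}
\le2\exp\left\{\tfrac12(t+1)^2+(t+1)\sqrt t\right\}=:\frac1{p_0}.
$$

Hence $Q_0=p_0Q_1+(1-p_0)Q_2$ for a probability measure $Q_2$, and $p_0=N^{-b'+o(1)}$.

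Generate each irrelevant column from this mixture. Let $\mathcal D$ consist of $j^*$ and all indices whose columns were drawn from $Q_1$. With probability tending to one, $r=|\mathcal D|=N^{a-b'+o(1)}$.

For any set $E$, the probability of $\{\mathcal D=E,\ j^*=j\}$ is the same for all $j\in E$. The law of the columns given $(\mathcal D,j^*)$ depends only on $\mathcal D$. Consequently, given $\mathcal D$, the index $j^*$ is uniform on $\mathcal D$ and independent of the columns and of $S$.

**Step 4: few decoys can be corrected.** Given $\mathcal D$, the joint density of $(G_j)_{j\in\mathcal D}$ is at most $2^r$ times the standard normal density. There are at most $(2N+1)^n$ vectors $\Delta\in\{0,\pm1\}^N$ with at most $n$ nonzero entries. A union bound over these vectors and over $2^r$ choices of signs gives

$$
\mathbb P\Big(\max_\Delta\sum_{j\in\mathcal D}|\langle\Delta,G_j\rangle|>y\Big)\le4^r(2N+1)^ne^{-y^2/(2rn)}.
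$$

Take $y=C\sqrt{rn(r+n\log N)}$. Apply the same argument to the single fixed vector $S^0-\beta$, whose norm is at most $\sqrt N$. With probability tending to one, every $S$ with $\|S-S^0\|_1\le n$ then satisfies

$$
\frac1r\sum_{j\in\mathcal D}|\langle S-\beta,G_j\rangle|\le C\sqrt N+Cn\sqrt{\frac{\log N}r}=o(t\sqrt N).
$$

The last step uses $n^2/r\le N^{1+a_1-(a-b')+o(1)}=o(N)$. Markov's inequality for the uniform index $j^*$ proves (7). ∎

### A.3 Lower Bounds

**From imbalance to regret.** Consider a sampler that meets the budget and satisfies the hypothesis of Lemma 1. Since $\kappa=o(N)$, inequality (3) and Hoeffding's inequality show that $\sum_iS_i/N\to\beta$ in probability. Thus $\|S-\beta\|^2/N\to\alpha\beta$ in probability. Set

$$u=\frac{S-\beta}{\|S-\beta\|},\qquad X_j=\langle u,Z^{(j)}\rangle,\qquad\zeta=\frac{\langle u,\varepsilon\rangle}{\sqrt N}.$$

The variable $\zeta$ is uniformly integrable because $\mathbb E\zeta^2\le1$. The regret, averaged over $A$, is therefore

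$$
\Gamma-q-\frac1{\beta N}\mathbb E\sum_iS_i(\varepsilon_i-q)=\Gamma\Big(1-\frac{\mathbb E\zeta}\rho\Big)+o(1). \tag{8}
$$

Lemma 1 gives $X_{j^*}=t(\zeta+o_P(1))$. By uniform integrability of $\zeta$, it follows that $\mathbb E|X_{j^*}|\ge t(\mathbb E|\zeta|-o(1))$.

Under any law in which $S$ is independent of the design, the $X_j$ are independent standard normals. Apply (3) for each fixed $A$ to $\lambda\sum_{j\in A}|X_j|$, and then average over $A$. This gives

$$\kappa\ge k\big(\lambda\,\mathbb E|X_{j^*}|-\lambda^2/2-\log2\big).$$

With $\lambda=\mathbb E|X_{j^*}|$, we obtain $\limsup\mathbb E|\zeta|\le\rho\sqrt{b/b'}$. By (8),

$$\liminf_N\,\sup_\theta\mathrm{Reg}\ge\Gamma\big(1-\sqrt{b/b'}\big). \tag{9}$$

**Part (b).** For $b'<a-1$ take $a_1=1$, so that every sampler satisfies the hypothesis of Lemma 1. Let $b'\uparrow a-1$ in (9).

**Part (a), the exponent $a-b$.** Assume $a>b$, since otherwise only the exponent $a_0$ is needed. Suppose that $\sup_\theta\mathrm{Reg}\le N^{a_2-1}$ along a subsequence, where $0<a_2<\min(1,a-b)$. Choose $a_1\in(a_2,\min(1,a-b))$ and $b'\in(b,a-a_1)$.

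Splitting according to whether $|\varepsilon_i-q|\le x$ gives $\mathbb E\|S-S^*\|_1\le N(x+\mathrm{Reg}/x)$ for every $x>0$. Hence $\mathbb E\|S-S^*\|_1\le2N^{(1+a_2)/2}$, and Markov's inequality verifies the hypothesis of Lemma 1. Then (9) bounds the regret away from zero along the subsequence, contradicting $a_2<1$.

**Part (a), the exponent $a_0$.** This bound needs no budget. Give the first $k$ coefficients the prior $\mathcal N(0,I_k/N)$ and set the rest to zero. Let $\bar Z_i$ denote the first $k$ coordinates of $Z_i$. The posterior of $\varepsilon_i$ is normal with variance

$$v_i=\bar Z_i^\top\Big(NI+\sum_{j}\bar Z_j\bar Z_j^\top\Big)^{-1}\bar Z_i.$$

Given the design, the posterior mean has law $\mathcal N(0,1-v_i)$.

Since $k=o(N)$, with probability at least $c$ we have both $\|\sum_j\bar Z_j\bar Z_j^\top\|\le4N$ and $k/4\le\|\bar Z_i\|^2\le N/2$. On this event, $k/(20N)\le v_i\le1/2$. The posterior mean then lies within $\sqrt{v_i}$ of $q$ with probability at least $c\sqrt{v_i}$. When it does, either decision has posterior expected cost at least $c\sqrt{v_i}$. Every sampler therefore has average regret at least $ck/N$. This completes the proof of Theorem 1. ∎

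## Appendix B: Proof of Theorem 2

### B.1 Conditioning on a Noisy Statistic

Let $B_1,\dots,B_n$ be independent bits with success probabilities $p_i$ and log-odds vector $\lambda$. For a matrix $\Psi$ with $n$ rows, put $U=\Psi^\top B+G$, where $G$ is an independent standard normal vector. Define a distribution on $\{0,1\}^n$ and its successive conditional probabilities by

$$
\pi(b\mid u)\propto e^{-\|u-\Psi^\top b\|^2/2},
\qquad
\hat p_i=\pi(b_i=1\mid U,\ b_{<i}=B_{<i}). \tag{10}
$$

These can be computed without knowing $\lambda$.

**Lemma 2.** *Let $K=\inf_\theta\{\frac18\|\lambda-\Psi\theta\|^2+\frac12\|\theta\|^2\}$. Then:*

*(i) $\mathbb E\,\mathrm{KL}\big(\mathcal L(B\mid U)\,\|\,\pi(\cdot\mid U)\big)\le K$.*

*(ii) For every fixed $J\subseteq\{1,\dots,n\}$,*

$$\mathbb E\sum_{i\in J}(\hat p_i-p_i)^2\le K+\frac12\sum_{\text{columns }m}\log\Big(1+\sum_{i\in J}\Psi_{im}^2\Big).$$

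*Proof.* Fix $\theta$. Consider a second law, in which the bits have log-odds $\Psi\theta$ and $U=\Psi^\top B+\theta+G$. Its joint density is proportional to

$$
\exp\left\{\theta^\top\Psi^\top b-\tfrac12\|u-\Psi^\top b-\theta\|^2\right\}
=\exp\left\{-\tfrac12\|u-\Psi^\top b\|^2+\theta^\top u-\tfrac12\|\theta\|^2\right\}.
$$

Its conditional law of $B$ given $U$ is therefore exactly $\pi$. The divergence of the true joint law from this one is at most $\frac18\|\lambda-\Psi\theta\|^2+\frac12\|\theta\|^2$, because the Bernoulli log-partition function has second derivative at most $1/4$. The chain rule proves (i).

For (ii), let $p_i'=\mathbb P(B_i=1\mid U,B_{<i})$. Pinsker's inequality gives

$$(\hat p_i-p_i)^2\le\mathrm{kl}(p_i'\|\hat p_i)+\mathrm{kl}(p_i'\|p_i).$$

By (i) and the chain rule, the first terms have total expectation at most $K$. By independence of the bits, for $i\in J$,

$$\mathbb E\,\mathrm{kl}(p_i'\|p_i)=I(B_i;U,B_{<i})\le I(B_i;U\mid B_{<i},B_{J^c}).$$

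The right-hand sides sum to $I(B_J;U\mid B_{J^c})$. Bounding the entropy of each coordinate of $U$, given $B_{J^c}$, by that of a normal variable with the same variance proves (ii). ∎

### B.2 The Sampler

Decreasing the budget if necessary, assume $\kappa\le N^{d/(2s+d)}$. Put $M=(N/\kappa)^{d/(2s)}$, so that $M\ge\max(\kappa,1)$. Coins have regret at most one, so it suffices to attain regret $CM/N$.

Let $g_*=\lceil\log_2N\rceil$ and $w_g=1/(2(g+1)^2)$, so that $\sum_{g\ge0}w_g<1$. For a small constant $c_0$, let $j_g$ be the least integer with $2^{-2sj_g}\le c_0w_g\kappa/N$.

At level $g$ we use one feature for each $0\le j\le j_g$, each dyadic cube $Q\subseteq[0,1]^d$ of side $2^{-j}$ with corner $z_Q$, and each multi-index $\mathbf a$ with $|\mathbf a|<s$:

$$
z\mapsto\sigma_{g,j}\,\big(2^j(z-z_Q)\big)^{\mathbf a}\,\mathbf 1\{z\in Q\},
\qquad
\sigma_{g,j}^2=\frac{2^{\,g+jd+(2s+1)(j_g-j)}}N.
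$$

> **Algorithm 2: Dyadic Sampler**
>
> 1. For each level $0\le g<g_*$ and each dyadic interval $v\subseteq[0,1]$ of length $2^{-g}$:
>    - Let $J_v=\{i:T_i\in v\}$. For $i\in J_v$, let $B_i$ indicate that $T_i$ lies in the left half of $v$.
>    - Let $\Psi$ contain the level-$g$ features of $(Z_i)_{i\in J_v}$. Draw $U$ with fresh noise and compute $\hat p_i$ by (10).
>    - Set $A_{g,i}(x)=\hat p_ix$ if $B_i=1$, and $A_{g,i}(x)=\hat p_i+(1-\hat p_i)x$ otherwise.
> 2. Draw independent uniform variables $X_i$ on $[0,1]$, and put $\xi_i=A_{0,i}\circ\cdots\circ A_{g_*-1,i}(X_i)$.
> 3. Return $S_i=\mathbf 1\{\xi_i>\alpha\}$.

### B.3 Bounding the Drift

Condition on $Z_{1:N}$. Given everything generated before interval $v$, its bits are independent with log-odds $\lambda_v(Z_i)$. Here $\lambda_v$ is the log ratio of the averages of $f(t\mid\cdot)$ over the two halves of $v$. Both averages are at least $1/L$ and have $C^s$ norm at most $L$. Hence $\|\lambda_v\|_{C^s}\le C$, uniformly in $v$.

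Let $\lambda^{(j)}$ be the piecewise Taylor polynomial of $\lambda_v$, of degree $\lceil s\rceil-1$, on cubes of side $2^{-j}$. Put $\lambda^{(-1)}=0$. Then $\|\lambda_v-\lambda^{(j)}\|_\infty\le C2^{-js}$. On each such cube, $\lambda^{(j)}-\lambda^{(j-1)}$ is a polynomial bounded by $C2^{-js}$, so its coefficients in the rescaled monomials are $O(2^{-js})$.

Represent $\lambda^{(j_g)}$ by the sum of these differences. The quantity $K$ of Lemma 2 at $v$ then satisfies

$$
K_v\le C2^{-2sj_g}|J_v|+C\sum_{j\le j_g}\frac{2^{jd-2js}}{\sigma_{g,j}^2}\le C2^{-2sj_g}\big(|J_v|+N2^{-g}\big).
$$

For $c_0$ small enough,

$$\sum_{v\text{ at level }g}K_v\le w_g\kappa. \tag{11}$$

Now define an ideal process that visits the intervals in the same order. At $v$, it draws $U$ from its true conditional law given $J_v$, and then draws the bits from $\pi(\cdot\mid U)$. The bits determine the members of the two halves of $v$. By the chain rule, Lemma 2(i) and (11), the divergence of the true process from the ideal one is at most $\kappa$.

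Under the ideal process the $\xi_i$ are independent uniforms. We show by induction from the finest level that the outputs at each interval are independent uniforms, given its members and everything at coarser levels. Suppose that the inputs to the maps $A_{g,i}$ at $v$ are independent uniforms given its bits and $U$. Given $U$ and the bits and outputs of earlier indices, $B_i$ is $\mathrm{Ber}(\hat p_i)$. Output $i$ is thus uniform on $[0,\hat p_i]$ with probability $\hat p_i$, and uniform on $[\hat p_i,1]$ otherwise. It is therefore uniform on $[0,1]$, which completes the induction.

Data processing now gives $\mathrm{Dr}\le\kappa$.

### B.4 Bounding the Regret

Let $F$ be the conditional distribution function of $T$, and put $F_i=F(T_i\mid Z_i)$. Then $S_i^*=\mathbf 1\{F_i>\alpha\}$ and $|T_i-\eta_0(Z_i)|\le L|F_i-\alpha|$. Let $e_{g,i}=|\hat p_i-p_i|$ be the error for point $i$ at level $g<g_*$, and set $e_{g_*,i}=1$.

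**Error in the ranks.** Replace $\hat p_i$ by $p_i$ in the maps $A_{g,i}$ one level at a time, starting from level zero. After $g$ replacements, the composition of the first $g$ maps sends $[0,1]$ affinely onto $F(v\mid Z_i)$, where $v$ is the level-$g$ interval containing $T_i$. This image contains $F_i$ and has length at most $L2^{-g}$. The next replacement changes the output by at most $L2^{-g}e_{g,i}$. Thus

$$|\xi_i-F_i|\le\sum_{g=0}^{g_*}L2^{-g}e_{g,i}.$$

If $S_i\ne S_i^*$, then $|F_i-\alpha|\le|\xi_i-F_i|$. Since $\sum_gw_g<1$, for some $g$ we then have

$$|F_i-\alpha|\le x_{g,i}:=L2^{-g}e_{g,i}/w_g. \tag{12}$$

**Cost of each level.** The events (12) with $g=g_*$ contribute at most $CN(2^{-g_*}/w_{g_*})^2\le C$ to $N\,\mathrm{Reg}$.

For $g<g_*$, condition on the design and on all bits and noise at levels up to $g$. This fixes $x_{g,i}$, while $F_i$ is uniform on an interval of length at least $2^{-g-1}/L$. The conditional expectation of $|F_i-\alpha|\,\mathbf 1\{|F_i-\alpha|\le x_{g,i}\}$ is therefore at most $C2^gx_{g,i}^2$. It is zero unless $i$ belongs to

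$$J_v'=\{i\in J_v:\ \operatorname{dist}(\eta_0(Z_i),v)\le L^22^{-g}/w_g\}.$$

Consequently

$$
N\,\mathrm{Reg}\le C+C\sum_{g<g_*}\frac{2^{-g}}{w_g^2}\sum_{v\text{ at level }g}\mathbb E\sum_{i\in J_v'}e_{g,i}^2. \tag{13}
$$

The set $J_v'$ is determined before the bits at $v$ are revealed, so Lemma 2(ii) applies to it.

**Counting the relevant features.** Let $s_1=\min(s,1)$. The function $\eta_0$ is $s_1$-Hölder, because $F(t\mid\cdot)$ is uniformly so and $f\ge1/L$. A cube $Q$ of side $2^{-j}$ can therefore contain points of $J_v'$ only for $v$ in a fixed collection of at most $C(w_g^{-1}+2^{g-js_1})$ intervals.

For each such $v$, the expected number of points of $J_v$ in $Q$ is at most $NL2^{-g}\,\mathbb P(Z\in Q)$. By Jensen's inequality, the features of $Q$ contribute at most

$$C\log\big(1+L\,2^{jd}\,\mathbb P(Z\in Q)\,2^{(2s+1)(j_g-j)}\big)$$

to the expected bound in Lemma 2(ii). By Jensen's inequality again, the sum of this expression over the $2^{jd}$ cubes is at most $C2^{jd}(1+j_g-j)$.

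Put $M_g=2^{dj_g}$, so that $\kappa\le M_g\le CMw_g^{-d/(2s)}$. Using (11), level $g$ contributes to (13) at most

$$
\frac C{w_g^2}\Big[2^{-g}\kappa+\sum_{j\le j_g}\Big(\frac{2^{-g}}{w_g}+2^{-js_1}\Big)2^{jd}(1+j_g-j)\Big]
\le\frac{CM_g}{w_g^3}\big(2^{-g}+2^{-j_gs_1/2}\big).
$$

Here $M_g/w_g^3$ is at most $CM$ times a fixed power of $g+1$. Also $2^{-j_g}\le N^{-1/(2s+d)}$ and $g_*=O(\log N)$. The sum over $g$ is therefore $O(M)$, which proves the upper bound.

### B.5 Lower Bound

**The family.** Let $Z$ be uniform, and partition $[0,1]^d$ into cubes $Q$ of side $h$, where $1/h$ is an integer. Fix a nonzero smooth function $\phi$, compactly supported in $(0,1)^d$, with $|\phi|\le1$ and $\int\phi=0$. For independent uniform signs $\omega_Q$, put

$$
\psi_\omega(z)=\sum_Q\omega_Q\,\phi\Big(\frac{z-z_Q}h\Big),
\qquad
f_\omega(t\mid z)=1+\delta\,\psi_\omega(z)(2t-1),
\qquad\delta=c_1h^s.
$$

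For small $c_1$, all of these laws satisfy Assumption 2 and $\delta\le1/2$. Their quantiles satisfy

$$\eta_0-\alpha=\delta\,\psi_\omega\,\eta_0(1-\eta_0), \tag{14}$$

and are bounded away from $0$ and $1$.

Let $\bar r$ be the sampler's largest regret on this family. Write $Q(i)$ for the cube containing $Z_i$, and put $\phi_i=\phi((Z_i-z_{Q(i)})/h)$. Expectations below include the signs.

**The unconstrained term.** Choose $h\asymp N^{-1/(2s+d)}$ with $Nh^d\delta^2$ sufficiently small. By (14), with probability at least $c\delta$, the score $T_i$ lies between the two quantiles corresponding to $\omega_{Q(i)}=\pm1$, at distance at least $c\delta$ from each. The oracle's decision is then determined by this sign.

Given $(T_i,Z_i)$, each value of the sign has probability at least $1/4$. The two laws of the remaining data have divergence $O(Nh^d\delta^2)$, and hence total variation distance at most $1/2$. Any decision is thus wrong with conditional probability at least $1/8$. It follows that

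$$\bar r\ge c\delta^2\ge cN^{-2s/(2s+d)}.$$

This proves the lower bound when $N$ is bounded or $\kappa\ge c_2N^{d/(2s+d)}$, for any fixed $c_2>0$.

**The drift term.** Now let $h$ be such that $m=Nh^d\ge1$ and $m\delta^2\le1$. Consider the imbalance

$$\Lambda(S)=\sum_i(S_i-\beta)\,\psi_\omega(Z_i).$$

For fixed $\omega$ and a fixed vector $S$, its summands are independent, centered and bounded by one. Applying (3) with the product of the laws of $S$ and $Z_{1:N}$ as reference gives

$$\mathbb E\Lambda(S)\le\sqrt{2N\kappa}. \tag{15}$$

For the rule $S_i^0=\mathbf 1\{T_i>\alpha\}$, direct calculation gives $\mathbb E\Lambda(S^0)=c_3N\delta$, where $c_3=\alpha\beta\int\phi^2$. We show that a sampler with small regret retains much of this imbalance.

Put $y_i=\operatorname{artanh}(\delta\phi_i(2T_i-1))$, so that $|y_i|\le2\delta$. The likelihood factorizes over cubes, and the posterior mean of $\omega_Q$ is $\tanh(\sum_{j:Z_j\in Q}y_j)$. For $Q=Q(i)$, its absolute value is at most

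$$H_i=2\delta+\Big|\sum_{j\ne i}y_j\,\mathbf 1\{Z_j\in Q(i)\}\Big|.$$

Since $S$ is independent of $\omega$ given the data,

$$|\mathbb E\Lambda(S)-\mathbb E\Lambda(S^0)|\le\sum_i\mathbb E\big[|S_i-S_i^0|\,H_i\big]. \tag{16}$$

Given $\omega$ and $Z_i$, the variable $H_i$ is independent of $T_i$. Its summands are independent, with second moment $O(h^d\delta^2)$. Their means are also $O(h^d\delta^2)$, because $y_j$ has mean zero when $T_j$ is uniform. Hence

$$\mathbb EH_i^2\le C\delta^2(1+m+m^2\delta^2)\le Cm\delta^2.$$

For any $x>0$,

$$|S_i-S_i^0|\,H_i\le x^{-1}|S_i-S_i^0|\,|T_i-\alpha|+H_i\,\mathbf 1\{|T_i-\alpha|\le xH_i\}.$$

The last term has expectation at most $3x\,\mathbb EH_i^2$, since $f_\omega\le3/2$. Also, (14) gives $|\eta_0-\alpha|\le\delta$, so

$$|S_i-S_i^0|\,|T_i-\alpha|\le2|S_i-S_i^*|\,|T_i-\eta_0(Z_i)|+2\delta\,\mathbf 1\{|T_i-\alpha|\le2\delta\}.$$

The right side of (16) is thus at most $CN\{(\bar r+\delta^2)/x+xm\delta^2\}$. Optimizing over $x$ and using (15) yields

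$$\sqrt{2\kappa/N}\ \ge\ \delta\Big(c_3-C\sqrt{m(\bar r+\delta^2)}\Big). \tag{17}$$

Choose $h$ between $h_0$ and $2h_0$, where $h_0=\max\{N^{-1/d},\,C_1(\kappa/N)^{1/(2s)}\}$. Then $m\ge1$. For $C_1$ large, the left side of (17) is at most $c_3\delta/2$. When $\kappa<c_2N^{d/(2s+d)}$, taking $c_2$ small and $N$ large ensures that $h_0\le1$ and makes $m\delta^2=c_1^2Nh^{2s+d}$ as small as required. Inequality (17) then forces

$$\bar r\ge\frac cm\asymp\min\left\{1,\ \frac1N\Big(\frac N\kappa\Big)^{d/(2s)}\right\}.$$

Together with the unconstrained term, this completes the proof of Theorem 2. ∎
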